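# Proving Abstractions with the Fewest Simulations

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulation-based proofs that one dynamical system abstracts another cover the initial set so finely that every behavior stays near a simulated one. In dimension $n$, with time bound $T$ and a discrepancy function growing like $e^{\lambda t}$, this takes on the order of $e^{n\lambda T}$ simulations. We ask how many are necessary. We consider autonomous systems with a known Lipschitz constant, a cube of initial states, and a simulator that reports states. For $n\ge2$ and a fixed tolerance, the answer is $e^{(n-1)\lambda T}$, up to a factor polynomial in $T$. Our procedure infers the missing behaviors from the places that its simulations fail to reach. If, in addition, the vector field points strictly into the cube and trajectories separate backward in time at rate at most $\mu\ge\lambda$, the exponent becomes $\min\{(n-1)\lambda,\ n\lambda\mu/(\lambda+\mu)\}$. For $\mu=\lambda$ the cost is thus the square root of the size of the cover. This second exponent is the best one that holds for all values of the remaining constants. Both lower bounds apply to adaptive, randomized procedures with exact simulators.

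## 1 Introduction

An attack on a cyberphysical system changes its dynamics. One measure of the damage is the largest distance from a behavior of the attacked system to the set of nominal behaviors. If this distance is at most $c$, the nominal model is a *$c$-abstraction* of the attacked one. Mitra [1] proposed checking this relation with numerical simulations and a *discrepancy function*, an annotation that limits how quickly trajectories separate.

**The cost of a cover.** Suppose that the annotation lets distances grow by a factor $Pe^{\lambda t}$ in time $t$. A simulation of duration $T$ then accounts for a ball of initial states with radius about $ce^{-\lambda T}$. The procedure of [1] covers the initial set with such balls, so a proof of abstraction uses on the order of $e^{n\lambda T}$ simulations. This looks unavoidable, since a system can have that many distinguishable behaviors.

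However, abstraction depends only on the *set* of behaviors. It does not matter which initial state produces which behavior. We determine how much this freedom is worth, for autonomous Lipschitz systems whose initial set is a cube and whose simulator reports states. Our contributions are the following, with the tolerance and all other constants held fixed.

(a) We give a procedure that checks abstraction with $O(T^ne^{(n-1)\lambda T})$ inexact simulations, all started from initial states chosen in advance (Theorem 1).

(b) For $n\ge2$, we show that every procedure needs $\Omega(e^{(n-1)\lambda T})$ simulations (Theorem 2).

(c) Suppose that the vector field points strictly into the cube and has a backward discrepancy function of rate $\mu\ge\lambda$. Then $O(e^{n\kappa T})$ simulations suffice, where $\kappa=\lambda\mu/(\lambda+\mu)$ (Theorem 3).

(d) Under the hypotheses of (c), for $n\ge2$, no exponent below $\min\{(n-1)\lambda,n\kappa\}$ holds for all values of the other constants (Theorem 4). So the backward annotation improves the exponent exactly when $\mu<(n-1)\lambda$.

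Covers of the initial set underlie most verification by simulation [2–5]. The $n$-th power of the expansion factor also appears in bounds on estimation entropy [6] and in a recent analysis of validated covers [7]. Liu, Tabbara, Sibai and Mallada [8] prove that this power is necessary for estimating reach sets from independent random samples. Our procedures avoid their bound by choosing the starting points and using intermediate states. We know of no earlier matching bounds for abstraction.

Two familiar ways of saving a dimension are the closest precedents for (a). Reach sets can be computed from the boundary of the initial set [9], but the boundary does not determine the behaviors inside it. A flow whose speed is bounded below can be described by cross-sections, but our trajectories may linger for any length of time in places that no simulation visits. Handling these trajectories is the main work in (a).

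The idea in (c), of comparing a computed orbit with a true orbit from a different initial state, comes from shadowing [10]. The lower bounds use the hidden-bump method of information-based complexity [11]. For (d) we combine it with the construction of Gehring and Väisälä [12] for changing the dimension of a Cantor set.

### 1.1 The Science

In [1], the abstraction procedure is presented as an instrument for measuring attacks. Our results give the number of observations that any such instrument needs. They also describe an attack that is hardest to find: a small leak in a barrier that nominal trajectories never cross.

## 2 Dynamical Systems

**Definition 1.** A *system* $A=\langle\Theta,f,g\rangle$ consists of the initial set $\Theta=[0,1]^n$, an $L$-Lipschitz vector field $f:\mathbb R^n\to\mathbb R^n$, and a $1$-Lipschitz output map $g:\mathbb R^n\to\mathbb R^m$. We write $\varphi_t$ for the flow of $f$. An *execution* is a trajectory $\xi(t)=\varphi_t(x)$, $0\le t\le T$, with $x\in\Theta$. Its *trace* is $g\circ\xi$.

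Norms are Euclidean, and executions may leave $\Theta$. A *$\delta$-net* of a set is a finite subset that comes within $\delta$ of each of its points.

**Trace metrics.** For curves on $[0,T]$, let $d(\xi,\zeta)=\sup_t|\xi(t)-\zeta(t)|$. Define
$$D(A_1,A_2)=\sup_{\nu_1}\inf_{\nu_2}d(\nu_1,\nu_2),$$
where $\nu_i$ ranges over the traces of $A_i$. Then $A_2$ is a $c$-abstraction of $A_1$ up to time $T$ if $D(A_1,A_2)\le c$.

**The decision problem.** Fix $0<c\le1$. We use the gap of [1]: a procedure must accept when $D\le c/2$ and reject when $D>2c$. It knows the output maps and the constants in the annotations, and it learns about the vector fields only by simulation.

A *simulation* takes a state $p$, a duration at most $T$, and an error bound $\delta>0$. It returns a piecewise constant curve $\sigma_p$ with $|\sigma_p(t)-\varphi_t(p)|\le\delta$. Such a curve is obtained from a simulation pipe of [1] by choosing a point in each segment. The *cost* of a procedure is its number of simulations.

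### 2.1 Discrepancy Functions

Throughout, $P\ge1$ and $0<\lambda\le L$. Every system satisfies the discrepancy bound
$$|\varphi_t(x)-\varphi_t(x')|\le Pe^{\lambda t}|x-x'|\qquad(t\ge0,\ x,x'\in\mathbb R^n).\tag{1}$$
The choice $P=1$, $\lambda=L$ is always valid, but a good annotation can have $\lambda$ much smaller than $L$.

### 2.2 Working with Catalogues

**Definition 2.** For $0<\varepsilon\le1$, an *$\varepsilon$-catalogue* of $A$ is a finite set of piecewise affine curves on $[0,T]$, possibly with jumps, such that

(i) every curve in the set is within $\varepsilon$ of an execution, and

(ii) every execution is within $\varepsilon$ of a curve in the set.

**Proposition 1.** *Given $(c/12)$-catalogues of $A_1$ and $A_2$, the decision problem can be solved without further simulations. The answer is sound on all inputs: acceptance implies $D\le c$, and rejection implies $D>c$.*

*Proof.* Replacing executions by catalogue entries changes $D$ by at most $c/6$. Evaluate the resulting finite max–min to within $c/12$. This gives $\tilde D$ with $|\tilde D-D|\le c/4$. Accept if $\tilde D\le3c/4$, reject if $\tilde D>5c/4$, and otherwise give no answer. ∎

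**Example.** For $f(x)=\lambda x$, the endpoints of the executions fill a cube of side $e^{\lambda T}$. Every $\varepsilon$-catalogue therefore has at least $(e^{\lambda T}/(2\varepsilon))^n$ entries. To use fewer simulations than this, a procedure must prove that executions exist without simulating them.

## 3 A Procedure that Simulates Only a Skeleton

Set
$$\gamma=\frac{\varepsilon}{2(1+LT)},\qquad \delta=\frac{\gamma e^{-\lambda T}}{66P},\qquad \delta_t=\delta e^{\lambda t}.$$
Divide $\Theta$ into $\lceil\sqrt n/\gamma\rceil^n$ equal cubes. Their interiors are the *cells*, and each has diameter at most $\gamma$. The union $\Sigma$ of their boundaries is the *skeleton*. It contains $\partial\Theta$.

> **Algorithm 1: A catalogue from the skeleton.**
>
> 1. Choose a $(\delta/P)$-net $X$ of $\Sigma$. Simulate from each $p\in X$ for time $T$ with error $\delta$. Put every $\sigma_p$ in the catalogue.
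> 2. Compute a bound $V\ge\sup_\Theta|f|$. Choose a step $\tau$ dividing $T$ with $V\tau\le\delta$ and $e^{\lambda\tau}\le2$. Choose a $\delta$-net $G$ of $\Theta$.
> 3. For $z\in G$ and $s\in\{\tau,2\tau,\dots,T\}$, call $(z,s)$ *unswept* if $|z-\sigma_p(u)|>2\delta_s$ for all $p\in X$ and $u\in[0,s]$.
> 4. For each unswept $(z,T)$, add the constant curve $z$.
> 5. For each unswept $(z,s)$ with $s<T$, let $p\in X$ be nearest to $z$. If $|z-p|\le64\delta_s$, add the curve equal to $z$ on $[0,s)$ and to $\sigma_p(t-s)$ on $[s,T]$.

### 3.1 Description of the Algorithm

If no trajectory from the skeleton reaches $z$ within time $s$, then the trajectory through $z$ has spent the preceding $s$ time units in one cell. Steps 4 and 5 record this as a curve that waits at $z$. In Step 5 the curve then follows a simulation that starts nearby.

Only Step 1 calls the simulator. For Step 2, take any $p\in X$ and $t=\min\{T,1/(2L)\}$. Grönwall's inequality gives
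$$|\varphi_t(p)-p-tf(p)|\le(e^{1/2}-1)\,t\,|f(p)|,$$
so we can use $V=3(|\sigma_p(t)-p|+\delta)/t+L\sqrt n$.

The test in Step 3 can miss an execution that really does wait, because trajectories from the skeleton may crowd around it. We will show that, in this case, a nearby execution meets the skeleton earlier.

### 3.2 Soundness and Cost of the Algorithm

**Theorem 1.** *For every system satisfying (1), Algorithm 1 returns an $\varepsilon$-catalogue. It uses at most*
$$C_nP^{2n-2}\Big(\frac{1+LT}{\varepsilon}\Big)^{n}e^{(n-1)\lambda T}$$
*simulations, where $C_n$ depends only on $n$.*

*Proof.* The skeleton is a union of $n(\lceil\sqrt n/\gamma\rceil+1)$ unit cubes of dimension $n-1$. Each has a $(\delta/P)$-net with at most $(1+\sqrt nP/\delta)^{n-1}$ points. This gives the count.

Let $\zeta$ be an entry made from $(z,s)$ in Step 4 or 5. We first note that
$$\text{if an execution $\xi$ stays in one cell on $[0,s]$ and $|\xi(s)-z|\le\delta$, then } d(\xi,\zeta)\le2\gamma.\tag{2}$$
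While $\zeta$ waits, the distance is at most $\gamma+\delta$. Afterwards, by (1), it is at most $65Pe^{\lambda(t-s)}\delta_s+\delta\le66P\delta_T=\gamma$.

*Every entry is near an execution.* This is clear for the curves $\sigma_p$. Let $(z,s)$ be unswept, and suppose that $z=\varphi_u(q)$ for some $q\in\Sigma$ and $u\in[0,s]$. Choose $p\in X$ within $\delta/P$ of $q$. Then $|z-\sigma_p(u)|\le\delta_u+\delta\le2\delta_s$, a contradiction. So $\xi(t)=\varphi_{t-s}(z)$ avoids $\Sigma$ on $[0,s]$ and stays in the cell of $z$. In particular, it is an execution, and (2) applies.

*Every execution is near an entry.* For an execution $\xi$, let $s(\xi)$ be the first $s\in\{0,\tau,\dots,T\}$ with $\operatorname{dist}(\xi(s),\Sigma)\le62\delta_s$. Put $s(\xi)=T$ if there is none. While in $\Theta$, the state moves at most $\delta$ in one step, and $\delta_t$ at most doubles. Hence, if $s(\xi)>0$, then $\xi$ stays in one cell up to that time and
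$$\operatorname{dist}(\xi(t),\Sigma)>30\delta_t\qquad(0\le t\le s(\xi)).\tag{3}$$

We claim that one of the following holds:

- $\xi$ is within $2\gamma$ of an entry; or
- there is an execution $\xi'$ with $d(\xi,\xi')\le\gamma$ and $s(\xi')<s(\xi)-1/L$.

The second alternative can occur at most $LT$ times in succession. So the claim places every execution within $(LT+2)\gamma\le\varepsilon$ of an entry.

To prove the claim, write $s=s(\xi)$. If $s=0$, some $p\in X$ is within $63\delta$ of $\xi(0)$, and $d(\xi,\sigma_p)\le64P\delta_T\le\gamma$.

Now let $s>0$. Let $C$ be the cell containing $\xi([0,s])$, and choose $z\in G$ within $\delta$ of $\xi(s)$. Either $s=T$, or $\operatorname{dist}(z,X)\le62\delta_s+2\delta\le64\delta_s$. So if $(z,s)$ is unswept, it produces an entry, and (2) gives the first alternative.

Otherwise there are $p\in X$ and $u\in[0,s]$ such that $z'=\varphi_u(p)$ satisfies $|z'-\xi(s)|\le4\delta_s$. For $\theta\in[0,1]$, let $\xi_\theta$ be the trajectory with
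$$\xi_\theta(s)=(1-\theta)\xi(s)+\theta z'.$$
By (3), all the points $\xi_\theta(s)$ lie in $C$. During $[0,s]$, the trajectory $\xi_0$ avoids $\Sigma$, whereas $\xi_1$ meets it at time $s-u$. By compactness there is a least $\theta^*>0$ for which $\xi'=\xi_{\theta^*}$ meets $\Sigma$ during $[0,s]$, say at time $t'$.

For $\theta<\theta^*$ we have $\xi_\theta([0,s])\subset C$. Hence $\xi'([0,s])\subset\overline C\subset\Theta$, and $\xi'$ is an execution. Its distance from $\xi$ is at most $\gamma$ on $[0,s]$, and at most $4P\delta_T\le\gamma$ on $[s,T]$.

Finally, for $t\in[0,s]$ with $t\ge s-1/L$, the Lipschitz bound and $\lambda\le L$ give
$$|\xi'(t)-\xi(t)|\le4e\,\delta_s\le4e^2\delta_t<30\delta_t.$$
By (3), $\xi'$ is not on $\Sigma$ at such times, so $t'<s-1/L$. Applying (3) to $\xi'$ shows that $s(\xi')\le t'$. This is the second alternative. ∎

### 3.3 Optimality of the Algorithm

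Our lower bounds allow a stronger simulator, which returns the whole exact trajectory through any requested point of $\mathbb R^n$. The procedure may be adaptive and randomized, and may fail with probability $1/3$.

**Proposition 2.** *Let $A_0$ and $A_z$, for $z$ in a finite set $Z$, be admissible systems with the same output map and annotations. Suppose that $D(A_z,A_0)>2c$ for every $z$, and that each trajectory of $A_0$ is also a trajectory of all but at most one $A_z$. Then every procedure makes at least $|Z|/3$ simulations in expectation on the input $(A_0,A_0)$.*

*Proof.* Run the procedure on $(A_0,A_0)$ and on $(A_z,A_0)$ with the same random choices. The acceptance probabilities differ by at least $1/3$. So with probability at least $1/3$, the first run requests a trajectory that is not a trajectory of $A_z$. Each request does this for at most one $z$. Summing over $z$ proves the bound. ∎

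**Theorem 2.** *Let $n\ge2$ and $\lambda T\ge1$. For any $P\ge1$ and $L\ge\lambda$, every procedure for the systems satisfying (1) needs at least $\frac13\lfloor e^{\lambda T}/(24c)\rfloor^{n-1}$ simulations on some input.*

*Proof.* Put $h=12ce^{-\lambda T}$ and $g(x)=x_n$. On the face $x_n=1$ of $\Theta$, choose a set $Z$ of $\lfloor1/(2h)\rfloor^{n-1}$ points at mutual distances at least $2h$. With $e_n$ the last coordinate vector, let
$$f_0(x)=\lambda\max\{0,\,x_n-1\}\,e_n,\qquad f_z(x)=\lambda\max\{0,\,x_n-1,\,h-|x-z|\}\,e_n.$$
These fields are $\lambda$-Lipschitz, so they satisfy (1). Their trajectories lie on vertical lines, and each such line meets at most one of the open balls $|x-z|<h$.

The traces of $A_0$ are constants in $[0,1]$. Along the execution of $A_z$ from $z$, the height $y=x_n-1$ satisfies $\dot y=\lambda\max\{y,h-y\}$. It reaches $h/2$ by time $1/\lambda$, so $y(T)\ge(h/2)e^{\lambda T-1}=6c/e>2c$. Proposition 2 applies. ∎

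## 4 Two-Sided Discrepancy Extension

In this section we make two further assumptions. The first is a backward discrepancy bound, with $\lambda\le\mu\le L$:
$$|\varphi_{-t}(x)-\varphi_{-t}(x')|\le Pe^{\mu t}|x-x'|\qquad(t\ge0).\tag{4}$$
The value $\mu=L$ is always valid. The second is that $\Theta$ is *trapping with margin $v>0$*: for each coordinate $i$,
$$f_i\ge v\text{ on the face }x_i=0,\qquad f_i\le-v\text{ on the face }x_i=1.\tag{5}$$

Put $\kappa=\lambda\mu/(\lambda+\mu)$ and $t_*=\lambda T/(\lambda+\mu)$, so that
$$\mu t_*=\lambda(T-t_*)=\kappa T.$$
An error made at time $t_*$ therefore grows by at most $Pe^{\kappa T}$ in either direction. This suggests indexing executions by their states at time $t_*$. Set
$$\alpha=\frac{\varepsilon}{1+4\sqrt nL/v},\qquad\delta=\frac{\lambda\alpha}{4LP}\,e^{-\kappa T}.$$

> **Algorithm 2: A catalogue from the middle.**
>
> 1. Choose a $\delta$-net $G$ of $\Theta$. For each $p\in G$, use one short simulation to estimate $f(p)$ to within $L\delta$.
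> 2. For each $z\in G$, start at $z$ at time $t_*$ and construct Euler polygons forward to time $T$ and backward to time $0$. At each vertex use the estimate at the nearest point of $G$. Use segments of length at most $\delta$.
> 3. Discard the curve as soon as a vertex leaves $\Theta$. Otherwise add it to the catalogue.

**Theorem 3.** *For every system satisfying (1), (4) and (5), Algorithm 2 returns an $\varepsilon$-catalogue using $O(\varepsilon^{-n}e^{n\kappa T})$ simulations. The implied constant depends only on $n,L,P,\lambda,v$.*

*Proof.* We first record three consequences of (5). Note that $v\le L/2$ and $2\alpha\le v/(2L)$.

- At a point outside $\Theta$ and within $v/(2L)$ of it, the distance to $\Theta$ decreases at speed at least $v/2$. This follows by comparing $f$ with its value at the nearest point of $\Theta$. In particular, executions stay in $\Theta$.
- At a point of $\Theta$ within $v/(2L)$ of a face, the distance to that face increases at speed at least $v/2$.
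- The field has a zero in $\Theta$, by the Poincaré–Miranda theorem. So $|f|\le L\sqrt n$ on $\Theta$, and $|f|\le2L\sqrt n$ within distance $1$ of $\Theta$.

A simulation of duration $t$ with error $t^2$ thus gives $f(p)$ to within $t+L^2\sqrt n\,t/2$, by a difference quotient. So Step 1 is possible, and it uses $O(\delta^{-n})$ simulations.

Let $\zeta$ be a polygon from Step 2. On every segment constructed from a vertex in $\Theta$, we have $|\dot\zeta-f(\zeta)|\le3L\delta$. For $t\ge t_*$, the Lipschitz curve $u\mapsto\varphi_{t-u}(\zeta(u))$, $u\in[t_*,t]$, has speed at most $3L\delta Pe^{\lambda(t-u)}$ almost everywhere, by (1). For $t\le t_*$, the corresponding bound with rate $\mu$ follows from (4). Integrating, we find that every trajectory $\xi$ with $|\xi(t_*)-z|\le\delta$ satisfies
$$|\xi(t)-\zeta(t)|\le P\delta e^{\kappa T}(1+3L/\lambda)\le\alpha\tag{6}$$
wherever $\zeta$ has been constructed.

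Suppose that $\zeta$ is kept, and let $\xi$ be the trajectory with $\xi(t_*)=z$. By (6), $\xi(0)$ is within $\alpha$ of $\Theta$. Hence $\xi(s)\in\Theta$ for some $s\in[0,2\alpha/v]$. The execution $t\mapsto\xi(t+s)$ is within $\alpha+2L\sqrt n\,s\le\varepsilon$ of $\zeta$.

Conversely, let $\xi$ be an execution, continued past time $T$, and put $s=4\alpha/v$. For $t\ge0$, the point $\xi(t+s)$ is at least $2\alpha$ from every face. Choose $z\in G$ within $\delta$ of $\xi(t_*+s)$. By (6) and induction on the vertices, the polygon through $z$ stays in $\Theta$ and is kept. Its distance from $\xi$ is at most $\alpha+L\sqrt n\,s=\varepsilon$. ∎

### 4.1 Optimality of the Two Algorithms

The better of the two algorithms has exponent
$$E=\min\{(n-1)\lambda,\ n\kappa\}.$$

**Theorem 4.** *Let $n\ge2$, $0<\lambda\le\mu$ and $\eta>0$. There are constants $L,P,v,c_0>0$, independent of $T$, with the following property. For $c\le c_0$ and all sufficiently large $T$, every procedure for the systems satisfying (1), (4) and (5) needs at least $e^{(E-\eta)T}$ simulations on some input.*

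The nominal system will have a wall of equilibria, approached at rate $\mu$ on one side and left at rate $\lambda$ on the other. A leak of size about $e^{-\kappa T}$ lets an execution cross within time $T$. A flat wall has room for only about $e^{(n-1)\kappa T}$ such leaks. We make more room by crumpling the wall as much as (1) and (4) permit.

Write $x=(\bar x,x_n)$ and $Q=[-1,1]^n$. Constants implied by $\lesssim$ and $\asymp$ are independent of the depth $j$ below. The next proposition is proved in the Appendix.

**Proposition 3.** *Let $n\ge2$ and $(n-1)/n<a<1$. Let $k$ be a sufficiently large integer, and put $r=1/(2k)$. For every $j\ge1$ there are*

- *a set $Z\subset[-1,1]^{n-1}$ of $k^{(n-1)j}$ points at mutual distances at least $2r^j$, and*
- *a smooth diffeomorphism $\Phi$ of $\mathbb R^n$, equal to the identity outside $Q$,*

*such that, with $w(x)=r^j+\operatorname{dist}(\bar x,Z)+|x_n|$, we have*
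$$|D\Phi(x)\,e|\asymp w(x)^{a-1}\ \text{ for unit vectors }e,\qquad\|D^2\Phi(x)\|\lesssim w(x)^{a-2}\tag{7}$$
*on every fixed bounded set.*

*Proof of Theorem 4.* Put $a_0=\max\{\mu/(\lambda+\mu),\,(n-1)/n\}$, so that $E=(n-1)\kappa/a_0$. Choose $a\in(a_0,1)$, and then $k$ large, so that
$$\Delta=\frac{(n-1)\log k}{a\log(2k)}\quad\text{satisfies}\quad\Delta\kappa>E-\eta.$$
Since $a>\mu/(\lambda+\mu)$, the number $\lambda'=\mu(1-a)/a$ is less than $\lambda$. Apply Proposition 3, with $j$ to be chosen later, and put $h=r^{aj}$. Then $|Z|=h^{-\Delta}$.

*Coordinates.* Let $W=w^{a-1}$ and $y=x_nW$. For fixed $\bar x$, the map $x_n\mapsto y$ is an increasing bijection of $\mathbb R$. We have $|y|\le w^a$ and, almost everywhere,
$$\partial_ny=\theta W,\qquad\theta=1-(1-a)\frac{|x_n|}{w}\in[a,1],\qquad|\nabla_{\bar x}y|\le W.$$
With (7), this shows that for $x$ in a fixed bounded set and $x'$ sufficiently near $x$,
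$$|\Phi(x)-\Phi(x')|\asymp|y-y'|+W(x)\,|\bar x-\bar x'|.\tag{8}$$

*The vector fields.* Let $u(y)$ be the piecewise linear function through the points
$$(-2-2\mu/\lambda,\,0),\quad(-2,\,2\mu),\quad(0,0),\quad(2,\,2\lambda),\quad(4,0),$$
extended by zero. Let $\chi(\bar x)=\max\{0,\,1-\operatorname{dist}(\bar x,[-1,1]^{n-1})\}$. Define
$$U_0(\bar x,y)=\chi(\bar x)u(y),\qquad U_z=\max\big\{U_0,\ \lambda\big(h-|y|-hr^{-j}|\bar x-z|\big)\big\}\quad(z\in Z).$$
As functions of $x$, these are all supported in the interior of a cube $B=[-M,M]^n$, where $M>2$ is independent of $j$. Each of them, denoted by $U$, has the following properties.

(i) $0\le U\le\mu w^a$.

(ii) The slopes of $U$ in the variable $y$ lie in $[-\mu,\lambda]$.

(iii) If $x\in B$ has coordinates $(\bar x,y)$ and $|\bar x'-\bar x|\le r^j$, then $|U(\bar x',y)-U(\bar x,y)|\lesssim W(x)|\bar x'-\bar x|$.

Property (i) follows from $u(y)\le\mu|y|$ and $h\le w^a$, and (ii) is immediate. For $U_0$, property (iii) holds because $W\gtrsim1$ on $B$. If the second term in $U_z$ is positive at either point, then $|y|\le h$ and $|\bar x-z|\le2r^j$. In that case either $|x_n|\le w/2$, giving $w\le6r^j$, or $|x_n|>w/2$, giving $w^a\le2h$. Both imply $W\gtrsim hr^{-j}$, which proves (iii).

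Put $F=U/(\theta W)$. The field $Fe_n$ keeps $\bar x$ constant and gives $\dot y=U(\bar x,y)$. Define
$$f(\Phi(x))=F(x)\,\partial_n\Phi(x)\quad(x\in B),\qquad f(x)=-\lambda(x-\pi(x))\quad(x\notin B),$$
where $\pi$ is the nearest-point projection onto $B$. We have $\Phi(B)=B$, and both formulas vanish on $\partial B$. This defines fields $f_0$ and $f_z$. For now, take the initial set $[-M-1,M+1]^n$, which is trapping with margin $\lambda$, and the output $g(x)=x_n$.

*The Lipschitz constant.* The function $F$ is locally Lipschitz, since $w\ge r^j$. By (i), $|F|\le\mu w/a$. By (ii) and (iii), the gradient of $U$ as a function of $x$ is $O(W)$ almost everywhere. Also $|\nabla\log(\theta W)|\lesssim1/w$. Hence $|\nabla F|\lesssim1$, and (7) gives
$$\|D(f\circ\Phi)\|\lesssim W+w\cdot w^{a-2}\lesssim W$$
almost everywhere on $B$. Since $\|D\Phi(x)^{-1}\|\lesssim1/W$, all the fields have a common Lipschitz constant $L\ge\mu$, independent of $j$.

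*The discrepancy bounds.* Along a trajectory of $Fe_n$,
$$\Big|\frac{d}{dt}\log W\Big|\le(1-a)\frac{|F|}{w}\le\lambda'.$$
So $W(t)\le e^{\lambda'|t|}W(0)$. Consider two trajectories in $B$ with $|\bar x-\bar x'|\le r^j$. By (ii) and (iii), for almost every $t$,
$$\frac d{dt}|y-y'|\le\lambda|y-y'|+O\big(W(t)\,|\bar x-\bar x'|\big).$$
Because $\lambda'<\lambda$, integration gives, for $t\ge0$,
$$|y(t)-y'(t)|+W(t)|\bar x-\bar x'|\lesssim e^{\lambda t}\big(|y(0)-y'(0)|+W(0)|\bar x-\bar x'|\big).$$
By (8), the pointwise Lipschitz constant of the flow $\varphi_t$ of $f$ is $O(e^{\lambda t})$ throughout $B$, uniformly in $j$ and $t$. Since $B$ is convex, this bounds the Lipschitz constant of $\varphi_t$ on $B$. In backward time the slopes of $-U$ are at most $\mu$, and $\lambda'<\mu$. The same argument then gives $O(e^{\mu t})$ for $\varphi_{-t}$.

Outside the interior of $B$, the flow is $x\mapsto\pi(x)+e^{-\lambda t}(x-\pi(x))$, which obeys both bounds. Splitting a segment where it crosses $\partial B$ proves (1) and (4) on $\mathbb R^n$, with $P$ independent of $j$.

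*The leaks.* Under $f_0$, a trajectory in $B$ stays in $\Phi(\{x_n\ge0\})$ or in $\Phi(\{x_n\le0\})$. A trajectory outside $B$ keeps the sign of $x_n$. Since $\Phi$ is the identity outside $Q$, every nominal trace stays in $[-1,\infty)$ or stays in $(-\infty,1]$.

Now consider the execution of $f_z$ from $(z,-2)$. The points $(z,\pm2)$ are fixed by $\Phi$ and have $|y|\le2$. On the line $\bar x=z$, we have
$$U_z\ge\mu|y|\ \text{ on }[-2,0],\qquad U_z\ge\lambda h/2\ \text{ on }[-h,h],\qquad U_z\ge\lambda y\ \text{ on }[0,2].$$
So this execution reaches $(z,2)$ within time
$$\frac{\log(2/h)}{\mu}+\frac4\lambda+\frac{\log(2/h)}{\lambda}=\frac{\log(2/h)}{\kappa}+\frac4\lambda.$$
Choose the largest $j$ for which this is at most $T$. The trace takes both values $-2$ and $2$, so $D(A_z,A_0)\ge1$. Moreover $h\asymp e^{-\kappa T}$, and hence $|Z|\asymp e^{\Delta\kappa T}$.

The field $f_z$ differs from $f_0$ only in the image under $\Phi$ of $\{x\in B:|\bar x-z|<r^j\}$. These sets are disjoint and invariant under the nominal flow. So each nominal trajectory is a trajectory of all but at most one $f_z$.

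Finally, translate and rescale the initial cube to $[0,1]^n$, again taking the last coordinate as output. This preserves $L$ and $P$, and divides the margin and the trace distances by $2M+2$. Take $v=\lambda/(2M+2)$ and $c_0=1/(6M+6)$. Proposition 2 gives the lower bound $|Z|/3$, which exceeds $e^{(E-\eta)T}$ for large $T$. ∎

## 5 Discussions

Theorems 1 and 3 use information that a cover discards. The first uses the fact that a trajectory cannot enter a cell without crossing its boundary. The second uses the freedom to match executions at a time other than zero. Our bounds count simulations only. The remaining work can still be large, since the Example forces catalogues with on the order of $e^{n\lambda T}$ entries.

Autonomy is essential in Theorem 1. Consider a switched system that follows $\dot x=\lambda x$ until time $T-1$ and then stops. An attack replaces the second mode by $\lambda\max\{0,h-|x-z|\}e_n$, where $h(1-e^{-\lambda})=5c$. The execution arriving at $z$ then moves by $5c$, so its last coordinate is more than $2c$ from every nominal one. The reach set has room for on the order of $e^{n\lambda T}$ disjoint attacks of this kind. By the argument of Proposition 2, the covering exponent $n\lambda$ is optimal for switched systems.

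### 5.1 Future Research Directions

**Prescribed constants.** In Theorem 4, the constants $L$ and $P$ depend on $\eta$. We do not know the exact exponent for trapping systems when these constants are prescribed. The simplest open case is $P=1$ and $\lambda=\mu=L$, where Theorem 3 gives the upper bound $nL/2$.

**Simulators that report only outputs.** Both lower bounds remain valid for such simulators, but both algorithms use the simulated states. It is open which observability assumptions preserve the savings.

## Appendix: Proof of Proposition 3

We use a finite-depth version of the construction in [12].

Divide $[-1,1]^{n-1}\times\{0\}$ into $N=k^{n-1}$ equal cubes with centers $p_i$, and put $S_i(x)=p_i+rx$. The cubes $S_iQ$ are disjoint and lie in the interior of $Q$. Since $an>n-1$, we have $\lfloor1/(2r^a)\rfloor^n\ge N$ for large $k$. So there are also maps $S_i'(x)=p_i'+r^ax$, $1\le i\le N$, whose images $S_i'Q$ are disjoint and lie in the interior of $Q$.

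There is a smooth diffeomorphism $\Psi$, compactly supported in the interior of $Q$, that equals $S_i'S_i^{-1}$ near each $S_iQ$. To obtain it, take slightly larger disjoint cubes and shrink them about their centers. Move them one at a time to the centers $p_i'$ along paths that avoid the other cubes, using temporary positions if needed. This is possible because $n\ge2$. Then expand them. Each motion extends to the flow of a smooth vector field that is cut off away from the other cubes and from $\partial Q$.

Let $\Phi_0$ be the identity. Define $\Phi_{l+1}=S_i'\Phi_lS_i^{-1}$ on $S_iQ$, and $\Phi_{l+1}=\Psi$ elsewhere. Each $\Phi_l$ is the identity near $\partial Q$, so the pieces fit together to give a smooth diffeomorphism. Put $\Phi=\Phi_j$.

Call the sets $S_{i_1}\cdots S_{i_l}Q$ *cubes of level $l$*. The centers of the cubes of level $j$ lie in the hyperplane $x_n=0$. Let $Z\subset\mathbb R^{n-1}$ be the set of these centers. It has the required size and separation.

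Let $\ell\le j$ be the largest level of a cube containing $x$, with $\ell=0$ outside $Q$. Near $x$,
$$\Phi=(S'_{i_1}\cdots S'_{i_\ell})\circ H\circ(S_{i_1}\cdots S_{i_\ell})^{-1},$$
where $H=\Psi$ if $\ell<j$, and $H$ is the identity if $\ell=j$. Therefore $|D\Phi(x)e|\asymp r^{(a-1)\ell}$ for unit vectors $e$, and $\|D^2\Phi(x)\|\lesssim r^{(a-2)\ell}$.

It remains to show that $w(x)\asymp r^\ell$ on bounded sets. Every cube of level $\ell$ contains a center of level $j$, so $w\lesssim r^\ell$. If $\ell=j$, then $w\ge r^\ell$ by definition. If $\ell<j$, then $x$ is outside all cubes of level $\ell+1$. Each center of level $j$ lies in such a cube at distance $\gtrsim r^\ell$ from its boundary, because it is either the center of that cube or a point of one of its subcubes. Hence $w\gtrsim r^\ell$. ∎

## References

[1] S. Mitra. Proving abstractions of dynamical systems through numerical simulations. arXiv:1401.1313, 2014.

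[2] A. Girard and G. J. Pappas. Verification using simulation. In *HSCC*, 2006.

[3] P. S. Duggirala, S. Mitra, and M. Viswanathan. Verification of annotated models from executions. In *EMSOFT*, 2013.

[4] C. Fan and S. Mitra. Bounded verification with on-the-fly discrepancy computation. In *ATVA*, 2015. arXiv:1502.01801.

[5] C. Fan, B. Qi, S. Mitra, and M. Viswanathan. DryVR: Data-driven verification and compositional reasoning for automotive systems. In *CAV*, 2017. arXiv:1702.06902.

[6] D. Liberzon and S. Mitra. Entropy and minimal bit rates for state estimation and model detection. *IEEE Trans. Automatic Control*, 63, 2018.

[7] B. Zhang and C. Yap. Covers for initial value problem: Complete validated algorithms with complexity analysis. arXiv:2602.00162, 2026.

[8] J. Liu, I. Tabbara, H. Sibai, and E. Mallada. Fundamental limits of sampling-based reachability: Geometry and flow distortion. arXiv:2610.40473, 2026.

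[9] B. Xue, A. Easwaran, N.-J. Cho, and M. Fränzle. Reach-avoid verification for nonlinear systems based on boundary analysis. *IEEE Trans. Automatic Control*, 62, 2017.

[10] S. M. Hammel, J. A. Yorke, and C. Grebogi. Do numerical orbits of chaotic dynamical processes represent true orbits? *J. Complexity*, 3, 1987.

[11] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

[12] F. W. Gehring and J. Väisälä. Hausdorff dimension and quasiconformal mappings. *J. London Math. Soc.* (2), 6, 1973.
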